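# The price of nonanticipativity in multi-stage stochastic semidefinite optimization over the spectral-norm ball

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider multi-stage stochastic semidefinite programs in which the entries of one $k\times k$ contraction are decided in stages, and the rewards are linear and independent across stages. We bound the factor by which the optimal value can grow when the nonanticipativity constraints are dropped. If the entries are decided one at a time, in any fixed order, this factor is at most an absolute constant. If each stage decides at most $m\le k$ entries, its worst-case order is $\sqrt m$. If these entries are also consecutive in the vectorized matrix, the order is $\ln(2m)$. We also give a bound for every division into stages, in terms of a factorization norm and the largest rank that a stage can carry, and exhibit divisions that attain it up to a constant. The upper bounds are achieved by a barrier policy that does not enumerate the scenarios.

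**Keywords** Semidefinite programming · Multi-stage stochastic programming · Nonanticipativity · Barrier methods · Prophet inequalities

**Mathematics Subject Classification** 90C15 · 90C22 · 60B20 · 68W27

## 1 Introduction

This paper concerns the multi-stage stochastic semidefinite program

$$\max\ \ \mathbb E\,\langle C_1+\dots+C_T,\;Y\rangle \tag{1}$$

$$\text{s.t.}\ \ X:=\begin{bmatrix} I & Y\\ Y^{\mathsf T} & I\end{bmatrix}\succeq 0\quad\text{in every scenario}, \tag{2}$$

$$Y_{ij}\ \text{is a function of }(C_1,\dots,C_t)\ \text{for }(i,j)\in E_t,\quad t=1,\dots,T. \tag{3}$$

Here $Y\in\mathbb R^{k\times k}$, and $\mathcal E=(E_1,\dots,E_T)$ is an ordered partition of its entries, which we call a *staging*. The random matrix $C_t$ vanishes outside $E_t$ and is observed at stage $t$. Constraint (2) says that $Y$ is a contraction, and (3) is the nonanticipativity constraint. We take $C_1,\dots,C_T$ to be independent and put $C:=\sum_tC_t$.

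The model comes from Gafour and Alzalg [1], who extended the barrier Lagrangian dual method of Zhao [2] to semidefinite optimization. Their formulation has the unusual feature that the stages share the entries of a *single* positive semidefinite matrix. Problem (1)–(3) is its linear case on a product scenario tree, with the diagonal blocks fixed so that the feasible set is bounded.

The method of [1] relaxes (3) and minimizes a dual function $\eta(\lambda)$. The minimum of $\eta$ is the optimal value $V$ of (1)–(3). Its value at $\lambda=0$ is the wait-and-see value [3]
$$W:=\mathbb E\|C\|_*\ \ge\ V,$$
where $\|\cdot\|_*$ is the nuclear norm. The cost of passing from $W$ to $V$ by this method grows with the number of scenarios, which is typically exponential in $T$. We ask how far apart the two values can be, and how this depends on the staging. The *price of nonanticipativity* $\mathcal P(\mathcal E)$ is the least constant such that $W\le\mathcal P(\mathcal E)V$ for all independent rewards with finitely many outcomes.

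Two parameters enter the answer. Recall the factorization norm
$$\gamma_2(H):=\min\big\{\max_i|a_i|\cdot\max_j|b_j|\ :\ H_{ij}=a_i^{\mathsf T}b_j\ \text{ for all } i,j\big\},$$
where the $a_i$ and $b_j$ are vectors. Let $S_t$ be the 0–1 indicator matrix of $E_t$, and set
$$\Gamma:=\max\big\{\gamma_2([S_1\ \cdots\ S_T]),\ \gamma_2([S_1^{\mathsf T}\ \cdots\ S_T^{\mathsf T}])\big\}. \tag{4}$$
Let $\rho$ be the largest rank of a matrix supported on one of the sets $E_t$. We prove that every staging satisfies
$$\mathcal P(\mathcal E)\ \le\ 54\,\Gamma\sqrt{\ln(11\rho)}. \tag{5}$$
For single entries we have $\Gamma=\rho=1$, so the price is below 84 for every $k$ and every order of the entries. There are stagings, with $\Gamma$ and $\rho$ arbitrarily large, for which (5) is tight up to a constant. For stages of at most $m\le k$ entries, we show that the worst-case price is $\Theta(\sqrt m)$. It is $\Theta(\ln(2m))$ when the stages are consecutive blocks of $\mathrm{vec}(Y)$.

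Comparisons of $W$ with $V$ are known as prophet inequalities [4]. They are available for matroids [5] and for bipartite matchings whose edges arrive one at a time [6]. Rounding a relaxation whose constraints hold only in expectation is a standard way to prove them [7, 8], and we follow that outline. These results concern downward-closed constraints. Constraint (2) is not of this kind, since setting entries of a contraction to zero can increase its norm. Online allocation over the semidefinite cone is studied under a different model in [9].

Two lines of work on random matrices come closer. Matrix concentration inequalities [10, 11, 12] control sums of independent terms, at the cost of a factor $\sqrt{\ln k}$ and a probability of failure. The noncommutative Khintchine inequality for the nuclear norm [13, 14] has no dimensional factor, but the contraction that it supplies need not satisfy (3). Our main tool, Theorem 4.1, is a nonanticipative rule that skips each term of a random-sign series with small probability. The remaining sum is bounded on every sample path, with the rank of the terms in place of the dimension. Kadison–Singer-type discrepancy results [15, 16] also exploit low rank, but there the signs are chosen with all the data in hand. Our signs are imposed from outside. We know of no earlier dimension-free bound for (1)–(3), even for single entries.

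We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\langle A,B\rangle:=\mathrm{tr}(A^{\mathsf T}B)$, and $\circ$ for the entrywise product. Two standard facts about the norm $\gamma_2$ (see [17, 18]) are
$$\|H\circ Z\|\le\gamma_2(H)\,\|Z\|,\qquad \gamma_2(H)=\max_{|a|=|b|=1}\|H\circ ab^{\mathsf T}\|_*. \tag{6}$$
The factorization $H=IH$ shows that $\gamma_2(H)\le\sqrt d$ for a 0–1 matrix with at most $d$ ones in each column.

Section 2 bounds $W$ by a small semidefinite program. Section 3 converts its constraints in expectation into constraints that hold in every scenario. Section 4 develops the barrier rule. Section 5 states the algorithm, and Section 6 derives the upper bounds. Section 7 contains the lower bounds, and Section 8 discusses the assumptions and open questions.

## 2 A relaxation of polynomial size

The following assumption is in force through Section 7.

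**Assumption 2.1** *The matrices $C_1,\dots,C_T$ are independent, and $C_t$ takes $s_t<\infty$ values.*

A policy may use auxiliary randomness. Averaging over it preserves (2), (3) and the expected reward, so randomization does not change $V$.

We begin with a symmetrization. At stage $t$, draw an independent copy $C_t'$ of $C_t$ and write
$$\tfrac12(C_t-C_t')=\sigma_tB_t, \tag{7}$$
where $\sigma_t\in\{\pm1\}$ and the first nonzero entry of $B_t$ is positive. If $C_t=C_t'$, put $B_t=0$ and let a fair coin determine $\sigma_t$. Exchanging $C_t$ with $C_t'$ and reversing the coin preserves the joint law, fixes $B_t$, and changes the sign of $\sigma_t$. Hence $\sigma_1,\dots,\sigma_T,B_1,\dots,B_T$ are independent, and each $\sigma_t$ is uniform.

Consider the following problem, whose variables $Z_t=Z_t(B_t)\in\mathbb R^{k\times k}$ may have arbitrary support:
$$\begin{aligned}U:=\max\ \ &\sum_t\mathbb E\langle B_t,Z_t\rangle\\ \text{s.t.}\ \ &\sum_t\mathbb E\,Z_tZ_t^{\mathsf T}\preceq I,\qquad\sum_t\mathbb E\,Z_t^{\mathsf T}Z_t\preceq I,\qquad\|Z_t\|\le1\ \ \forall t.\end{aligned} \tag{8}$$
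Each constraint says that a block matrix, linear in the variables, is a contraction. So (8) is a semidefinite program with a compact feasible set and at most $\sum_ts_t^2$ matrix variables. In comparison, Problem (1)–(3) has $\prod_ts_t$ scenarios.

**Lemma 2.1** *We have $W\le\|\mathbb EC\|_*+2U$.*

**Proof:** By the triangle inequality and Jensen's inequality,
$$W\le\|\mathbb EC\|_*+2\,\mathbb E\Big\|\sum_t\sigma_tB_t\Big\|_*.$$
Let $Y^\star$ be a random contraction that attains the last nuclear norm, and put $Z_t:=\mathbb E[\sigma_tY^\star\mid B_t]$. Then $\|Z_t\|\le1$, and the objective of (8) equals $\mathbb E\|\sum_t\sigma_tB_t\|_*$.

For a vector $x$, the random vector $\sigma_tZ_tx$ is the $L^2$ projection of $Y^\star x$ onto the space of vectors of the form $\sigma_tg(B_t)$. These spaces are mutually orthogonal. Bessel's inequality gives $\sum_t\mathbb E|Z_tx|^2\le\mathbb E|Y^\star x|^2\le|x|^2$. The same argument applies to the transposes, so $(Z_t)$ is feasible for (8). □

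## 3 Constraints that hold in every scenario

The first two constraints of (8) hold only on average. We enforce them in every scenario by damping $Z_t$ on both sides. The damping factors are products of contractions, in the spirit of Riesz products, normalized to have mean $I$.

Let $D_1,\dots,D_T$ be independent random matrices with $0\preceq D_t\preceq I$ and $\sum_t\mathbb ED_t\preceq I$. Starting from $K_1=L_1=I$, define
$$N_t:=\tfrac1{12}L_t^{-1}D_tL_t^{-\mathsf T},\quad K_{t+1}:=K_t(I-N_t),\quad L_{t+1}:=L_t(I-\mathbb EN_t),\quad F_t:=K_tL_t^{-1}. \tag{9}$$
The matrices $L_t$ are deterministic, and $F_t$ depends only on $D_1,\dots,D_{t-1}$.

**Lemma 3.1** *The recursion (9) is well defined, and the following hold.*

*(i) $\mathbb EF_t=I$ and $\|F_t\|^2\le\frac65$.*

*(ii) $\sum_tF_tD_tF_t^{\mathsf T}\preceq\frac{120}{19}I$ for every outcome.*

*(iii) $\sum_t\mathbb E\,(F_t-I)D_t(F_t-I)^{\mathsf T}\preceq\frac1{19}I$.*

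**Proof:** Since $(I-\mathbb EN_t)^2\succeq I-2\,\mathbb EN_t$, we have $L_{t+1}L_{t+1}^{\mathsf T}\succeq L_tL_t^{\mathsf T}-\frac16\mathbb ED_t$. By induction,
$$L_tL_t^{\mathsf T}\succeq I-\tfrac16\sum_{i<t}\mathbb ED_i\succeq\tfrac56I. \tag{10}$$
Thus $L_t$ is invertible with $\|L_t^{-1}\|^2\le\frac65$. It follows that $0\preceq N_t\preceq\frac1{10}I$ and $\|K_t\|\le1$. Independence gives $\mathbb EK_t=L_t$, which proves (i).

Next,
$$K_tK_t^{\mathsf T}-K_{t+1}K_{t+1}^{\mathsf T}=K_t(2N_t-N_t^2)K_t^{\mathsf T}\succeq\tfrac{19}{10}K_tN_tK_t^{\mathsf T}=\tfrac{19}{120}F_tD_tF_t^{\mathsf T}.$$
Summing over $t$ yields
$$\tfrac{19}{120}\sum_tF_tD_tF_t^{\mathsf T}\preceq I-K_{T+1}K_{T+1}^{\mathsf T}, \tag{11}$$
and (ii) follows.

Take expectations in (11), and use $\mathbb EK_{T+1}K_{T+1}^{\mathsf T}\succeq L_{T+1}L_{T+1}^{\mathsf T}$ together with (10). This gives $\sum_t\mathbb EF_tD_tF_t^{\mathsf T}\preceq\frac{20}{19}\sum_t\mathbb ED_t$. As $F_t$ has mean $I$ and is independent of $D_t$, the $t$-th term in (iii) equals $\mathbb EF_tD_tF_t^{\mathsf T}-\mathbb ED_t$. This proves (iii). □

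Now let $(Z_t)$ be an optimal solution of (8). Let $F_t$ be given by (9) with $D_t=Z_tZ_t^{\mathsf T}$, and let $\widetilde F_t$ be given by (9) with $D_t=Z_t^{\mathsf T}Z_t$. Put
$$Q_t:=\tfrac1{\sqrt8}\,F_tZ_t\widetilde F_t^{\mathsf T}, \tag{12}$$
which is a function of $B_1,\dots,B_t$. The two damping factors are correlated, so they introduce a bias. We show that twice the bias is itself feasible for (8), a device similar to the truncation argument in [14].

**Theorem 3.1** *For every outcome, the matrices (12) satisfy*
$$\sum_tQ_tQ_t^{\mathsf T}\preceq I\quad\text{and}\quad\sum_tQ_t^{\mathsf T}Q_t\preceq I. \tag{13}$$
*Moreover, $\sum_t\mathbb E\langle B_t,Q_t\rangle\ge U/(2\sqrt8)$.*

**Proof:** The bounds (13) follow from Lemma 3.1(i) and (ii), because $\frac65\cdot\frac{120}{19}<8$.

The pair $(F_t,\widetilde F_t)$ is independent of $B_t$, and both factors have mean $I$. Therefore
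$$\sqrt8\,\mathbb E[Q_t\mid B_t]=Z_t+\Delta_t,\qquad\text{where}\quad\Delta_t:=\mathbb E\big[(F_t-I)Z_t(\widetilde F_t-I)^{\mathsf T}\,\big|\,B_t\big].$$
By Lemma 3.1(i), $\mathbb E(F_t-I)(F_t-I)^{\mathsf T}=\mathbb EF_tF_t^{\mathsf T}-I\preceq\frac15I$, and likewise for $\widetilde F_t$. Since $\|Z_t\|\le1$, the Cauchy–Schwarz inequality gives $\|\Delta_t\|\le\frac15$.

We also have $\|\widetilde F_t-I\|^2\le(1+\sqrt{6/5})^2<\frac92$. By Jensen's inequality and Lemma 3.1(iii),
$$\sum_t\mathbb E\,\Delta_t\Delta_t^{\mathsf T}\preceq\tfrac92\sum_t\mathbb E\,(F_t-I)Z_tZ_t^{\mathsf T}(F_t-I)^{\mathsf T}\preceq\tfrac9{38}I\preceq\tfrac14I.$$
The same bound holds for $\sum_t\mathbb E\,\Delta_t^{\mathsf T}\Delta_t$. Hence $(-2\Delta_t)$ is feasible for (8), and so $\sum_t\mathbb E\langle B_t,\Delta_t\rangle\ge-U/2$. Adding $\sum_t\mathbb E\langle B_t,Z_t\rangle=U$ gives the result. □

## 4 A barrier rule for random signs

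Let $M_1,\dots,M_T$ be deterministic symmetric $n\times n$ matrices with $\sum_tM_t^2\preceq v^2I$, where $v>0$. Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. It is known that $\sum_t\sigma_tM_t\succeq-v\sqrt{2p}\,I$ fails with probability at most $ne^{-p}$ [12]. In this section we remove both the dimension and the possibility of failure, by allowing some terms to be skipped.

Fix $p\ge1$, and put
$$q:=\frac{p+1}2,\qquad u:=v\sqrt{eq},\qquad\kappa:=\frac eu.$$
Let $\Pi_t$ be the orthogonal projector onto the range of $M_t$. Starting from $R_0:=uI$, define
$$\theta_t:=\begin{cases}1&\text{if }\ \Pi_tR_{t-1}^{-1}\Pi_t\preceq\kappa I,\\0&\text{otherwise,}\end{cases}\qquad R_t:=R_{t-1}+\theta_t\big(\sigma_tM_t+q\kappa M_t^2\big). \tag{14}$$
Thus a term is accepted when the gradient of the barrier $-\log\det R$ is small on the range of that term. The decision $\theta_t$ uses only $M_1,\dots,M_t$ and $\sigma_1,\dots,\sigma_{t-1}$.

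The moving barrier goes back to Batson, Spielman and Srivastava [19]. Potentials of the form $\mathrm{tr}\,R^{-p}$ appear in [20, 21], and Cohen, Musco and Pachocki [22] use a barrier for the online sampling of rank-one terms. The point of Lemma 4.2 below is that the $p$-th power potential is controlled on every subspace at once, including the ranges of terms that have not yet arrived.

We need the Araki–Lieb–Thirring inequality [23]: for $A,P\succeq0$ and $p\ge1$,
$$\mathrm{tr}\,(A^{1/2}PA^{1/2})^p\le\mathrm{tr}\,(A^pP^p). \tag{15}$$

**Lemma 4.1** *Let $h(x):=1+x+qx^2$. Then $h(x)>0$ and $h(x)^{-p}+h(-x)^{-p}\le2$ for all real $x$.*

**Proof:** Positivity holds because $q\ge1$. The function $g(x):=h(x)^{-p}+h(-x)^{-p}$ is even and $g(0)=2$, so it suffices to show that $g'(x)\le0$ for $x>0$. We have
$$g'(x)=-p\big[(1+2qx)\,h(x)^{-2q}-(1-2qx)\,h(-x)^{-2q}\big].$$
The claim is clear if $2qx\ge1$. Suppose that $2qx<1$. The function $\phi(x):=\ln\frac{1+x}{1-x}$ is convex on $[0,1)$ and vanishes at $0$. Hence
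$$2q\ln\frac{h(x)}{h(-x)}\le2q\,\phi(x)\le\phi(2qx),$$
which says that the bracket is nonnegative. □

**Lemma 4.2** *All the matrices $R_t$ are positive definite. For every fixed orthogonal projector $\Pi$, the sequence $\Phi_t:=\mathrm{tr}\,(\Pi R_t^{-1}\Pi)^p$ is a supermartingale.*

**Proof:** Condition on $\sigma_1,\dots,\sigma_{t-1}$, and assume inductively that $R_{t-1}\succ0$. Nothing changes if $\theta_t=0$, so let $\theta_t=1$. Put $G:=R_{t-1}^{-1}$ and $J:=G^{1/2}M_tG^{1/2}$.

The test in (14) gives $M_tGM_t=M_t\Pi_tG\Pi_tM_t\preceq\kappa M_t^2$, and hence $J^2\preceq\kappa\,G^{1/2}M_t^2G^{1/2}$. It follows that
$$G^{1/2}R_tG^{1/2}\succeq I+\sigma_tJ+qJ^2=h(\sigma_tJ)\succ0.$$
So $R_t\succ0$, and $R_t^{-1}\preceq G^{1/2}AG^{1/2}$ with $A:=h(\sigma_tJ)^{-1}$.

Let $P:=G^{1/2}\Pi G^{1/2}$. The matrices $\Pi G^{1/2}AG^{1/2}\Pi$ and $A^{1/2}PA^{1/2}$ have the same eigenvalues. By the monotonicity of eigenvalues and (15),
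$$\Phi_t\le\mathrm{tr}\,(A^{1/2}PA^{1/2})^p\le\mathrm{tr}\big(h(\sigma_tJ)^{-p}P^p\big).$$
Neither $J$ nor $P$ depends on $\sigma_t$. Lemma 4.1, applied to the eigenvalues of $J$, shows that the average of $h(\sigma_tJ)^{-p}$ over $\sigma_t$ is at most $I$. The conditional expectation of $\Phi_t$ is therefore at most $\mathrm{tr}\,P^p=\Phi_{t-1}$. □

**Theorem 4.1** *Let $M_1,\dots,M_T$ be deterministic symmetric matrices of rank at most $r$ with $\sum_tM_t^2\preceq v^2I$, and let $p\ge1$. Under the rule (14), we have $\Pr(\theta_t=0)\le re^{-p}$ for each $t$, and*
$$\sum_t\theta_t\sigma_tM_t\succeq-v\sqrt{2e(p+1)}\;I\quad\text{for every choice of the signs.}$$

**Proof:** Apply Lemma 4.2 with the deterministic projector $\Pi=\Pi_t$. If $\theta_t=0$, then $\Phi_{t-1}>\kappa^p$. By Markov's inequality,
$$\Pr(\theta_t=0)\le\kappa^{-p}\Phi_0\le r(\kappa u)^{-p}=re^{-p}.$$
Since $R_T\succ0$, the sum is bounded below by $-(u+q\kappa v^2)I=-2uI$, and $2u=v\sqrt{2e(p+1)}$. □

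## 5 Algorithm

The sharpest bounds come from splitting each stage into parts and treating the parts separately. A *layer* is a sequence $(S_1,\dots,S_T)$ of 0–1 matrices with disjoint supports, not all zero. Its parameters $\Gamma$ and $\rho$ are defined as for a staging.

**Definition 5.1** *A layer has* width at most $\omega$ *if there is a rule that computes $\theta_t\in\{0,1\}$ from $Q_1,\dots,Q_t$ and $\sigma_1,\dots,\sigma_{t-1}$, with the following property. For every deterministic sequence $(Q_t)$ satisfying (13), we have $\Pr(\theta_t=1)\ge\frac12$ for all $t$, and*
$$\Big\|\sum_t\theta_t\sigma_t\,S_t\circ Q_t\Big\|\le\omega\quad\text{for every choice of the signs.}$$

**Lemma 5.1** *(i) Every layer has width at most $\Gamma\sqrt{2e\ln(4e\rho)}$.*

*(ii) Every layer has width at most $\sqrt k$.*

*(iii) A layer in which every $S_t$ consists of full columns has width at most $1$.*

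**Proof:** Put $A_t:=S_t\circ Q_t$.

(i) We have $[A_1\cdots A_T]=[S_1\cdots S_T]\circ[Q_1\cdots Q_T]$, and the last factor is a contraction by (13). So (6) gives $\sum_tA_tA_t^{\mathsf T}\preceq\Gamma^2I$. In the same way, $\sum_tA_t^{\mathsf T}A_t\preceq\Gamma^2I$. Apply Theorem 4.1 to
$$M_t:=\begin{bmatrix}0&A_t\\A_t^{\mathsf T}&0\end{bmatrix},\qquad v=\Gamma,\quad r=2\rho,\quad p=\ln(4\rho).$$
The claim follows because the least eigenvalue of $\sum_t\theta_t\sigma_tM_t$ is $-\|\sum_t\theta_t\sigma_tA_t\|$.

(ii) Take all $\theta_t=1$ and put $A:=\sum_t\sigma_tA_t$. The supports are disjoint, so
$$\|A\|^2\le\mathrm{tr}\,AA^{\mathsf T}\le\sum_t\mathrm{tr}\,Q_tQ_t^{\mathsf T}\le k.$$

(iii) With the same rule, $AA^{\mathsf T}=\sum_tA_tA_t^{\mathsf T}\preceq\sum_tQ_tQ_t^{\mathsf T}\preceq I$. □

Suppose that the indicator of each $E_t$ is written as a finite sum $\sum_\ell S_t^\ell$, where the layer $(S^\ell_1,\dots,S^\ell_T)$ has width at most $\omega_\ell$. Put $\Omega:=\sum_\ell\omega_\ell$. Algorithm 5.1 gives the resulting policy.

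**Algorithm 5.1:** *A barrier policy for Problem (1)–(3)*

1. Solve (8), and compute the matrices $L_t$ for both recursions (9).
2. If $\|\mathbb EC\|_*\ge U/(4\sqrt8\,\Omega)$, use a constant contraction $Y$ with $\langle\mathbb EC,Y\rangle=\|\mathbb EC\|_*$, and stop.
3. Otherwise, for $t=1,\dots,T$:
   - Observe $C_t$, draw $C_t'$, and form $\sigma_t$ and $B_t$ by (7).
   - Compute $Q_t$ by (12).
   - For each $\ell$, put $Q_t^\ell:=Q_t$ if $\langle B_t,S_t^\ell\circ Q_t\rangle\ge0$, and $Q_t^\ell:=-Q_t$ otherwise.
   - For each $\ell$, compute $\theta_t^\ell$ from $Q_1^\ell,\dots,Q_t^\ell$ and $\sigma_1,\dots,\sigma_{t-1}$ by the rule of layer $\ell$.
   - On $E_t$, set $Y$ equal to $Y_t:=\Omega^{-1}\sigma_t\sum_\ell\theta_t^\ell\,S_t^\ell\circ Q_t^\ell$.

## 6 Performance and complexity

We first analyze Algorithm 5.1 for arbitrary layers, and then choose the layers.

**Theorem 6.1** *Under Assumption 2.1, Algorithm 5.1 satisfies (2) and (3), and its expected reward $V_{\rm alg}$ satisfies $W\le(1+8\sqrt8\,\Omega)V_{\rm alg}$. In particular, $\mathcal P(\mathcal E)\le1+8\sqrt8\,\Omega$.*

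**Proof:** The constant policy of Step 2 is feasible. Consider the policy of Step 3. It is nonanticipative by construction. By Theorem 3.1, each sequence $(Q_t^\ell)_t$ satisfies (13). Hence $\|Y\|\le\Omega^{-1}\sum_\ell\omega_\ell=1$ for every outcome.

The exchange described after (7) changes the sign of $Y_t$. So $\mathbb E\langle C_t',Y_t\rangle=-\mathbb E\langle C_t,Y_t\rangle$, and
$$\mathbb E\langle C_t,Y_t\rangle=\mathbb E\langle\sigma_tB_t,Y_t\rangle=\Omega^{-1}\sum_\ell\mathbb E\big[\theta_t^\ell\,|\langle B_t,S_t^\ell\circ Q_t\rangle|\big].$$
Condition on $B_1,\dots,B_T$. All the matrices $Q_t^\ell$ are then deterministic, while the signs remain independent and uniform. Thus $\theta_t^\ell=1$ with conditional probability at least $\frac12$. Since $B_t$ is supported on $E_t$, we have $\sum_\ell\langle B_t,S^\ell_t\circ Q_t\rangle=\langle B_t,Q_t\rangle$. Theorem 3.1 now gives
$$\sum_t\mathbb E\langle C_t,Y_t\rangle\ge\frac1{2\Omega}\sum_t\mathbb E\langle B_t,Q_t\rangle\ge\frac U{4\sqrt8\,\Omega}.$$
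By the choice made in Step 2, $V_{\rm alg}$ is at least both $\|\mathbb EC\|_*$ and $U/(4\sqrt8\,\Omega)$. The result follows from Lemma 2.1. □

**Theorem 6.2** *Every staging satisfies $\mathcal P(\mathcal E)\le54\,\Gamma\sqrt{\ln(11\rho)}$. If every stage consists of one entry, then $\mathcal P(\mathcal E)<84$.*

**Proof:** Use a single layer. By Theorem 6.1 and Lemma 5.1(i),
$$\mathcal P(\mathcal E)\le1+32\sqrt e\;\Gamma\sqrt{\ln(4e\rho)}.$$
It remains to note that $32\sqrt e<53$, $4e<11$ and $\Gamma\ge1$. For single entries, $\Gamma=\rho=1$. □

**Theorem 6.3** *Suppose that $|E_t|\le m$ for all $t$, and let $\mu:=\min\{m,k\}$. The following hold with absolute implied constants.*

*(i) $\mathcal P(\mathcal E)=O(\sqrt\mu)$.*

*(ii) If every $E_t$ is a set of consecutive entries of $\mathrm{vec}(Y)$, then $\mathcal P(\mathcal E)=O(\ln(2\mu))$.*

**Proof:** By Theorem 6.1, it suffices to find layers whose total width has the stated order.

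(i) Lemma 5.1(ii) gives $\Omega=\sqrt k$, so we need layers with $\Omega=O(\sqrt m)$. Fix $t$. Call the number of entries of $E_t$ in a row or column its *degree*. Assign an entry of $E_t$ to layer $\ell\ge0$ if the larger of the degrees of its row and its column lies in $(m2^{-\ell-1},m2^{-\ell}]$. Empty layers are discarded.

Every row and column of $S_t^\ell$ contains at most $m2^{-\ell}$ ones, so layer $\ell$ has $\Gamma\le\sqrt{m2^{-\ell}}$. Fewer than $2^{\ell+1}$ rows and fewer than $2^{\ell+1}$ columns have degree above $m2^{-\ell-1}$. Together they cover $S_t^\ell$, so layer $\ell$ has $\rho\le2^{\ell+2}$. By Lemma 5.1(i),
$$\Omega\le\sqrt m\,\sum_{\ell\ge0}2^{-\ell/2}\sqrt{2e\ln(2^{\ell+4}e)}=O(\sqrt m).$$

(ii) Put the full columns contained in $E_t$ into a first layer, which has width at most $1$ by Lemma 5.1(iii). The rest of $E_t$ goes into a second layer. It meets at most two columns, each in an interval of length at most $\mu$. So the second layer has $\rho\le2$, and the second term in (4) is at most $\sqrt2$.

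To bound the first term, let $\nu:=1+\lfloor\log_2\mu\rfloor$, and consider the dyadic intervals of length at most $\mu$. Each row index lies in $\nu$ of them. Each interval of length at most $\mu$ is a disjoint union of at most $2\nu$ of them. The indicator vectors of these two families form a factorization, which bounds the first term in (4) by $\sqrt2\,\nu$. Lemma 5.1(i) now gives $\Omega=O(\nu)$. □

We turn to the cost of the algorithm. Step 1 solves one semidefinite program of size polynomial in $k$ and $\sum_ts_t$. The parameter $\Gamma$ is also computable by semidefinite programming [17], and any upper bounds on $\Gamma$ and $\rho$ may be used in their place. With the rules of Lemma 5.1, each stage then takes $O(k^3)$ arithmetic operations per layer.

Problem (8) need not be solved exactly. A feasible point of value $(1-\epsilon)U$, with $\epsilon<\frac12$, gives Theorem 3.1 with its lower bound multiplied by $1-2\epsilon$.

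## 7 Lower bounds

We now show that the dependence on $\Gamma$, $\rho$ and $m$ is necessary. The constructions rest on one observation: an entry that is fixed before a random sign is revealed cannot be correlated with that sign.

**Theorem 7.1** *Let $H$ be a nonzero $k\times k$ 0–1 matrix. Suppose that the support of each nonzero column of $H$ is a stage of $\mathcal E$, and that the other entries of that column are decided earlier. Then $\mathcal P(\mathcal E)\ge\gamma_2(H)$.*

**Proof:** Choose unit vectors $a,b$ that attain the maximum in (6), and let
$$C:=(H\circ ab^{\mathsf T})\,\mathrm{diag}(\sigma_1,\dots,\sigma_k),$$
with independent uniform signs. The stage rewards are independent, and $W=\gamma_2(H)$.

For a feasible policy $Y$, the matrix $\overline Y:=\mathbb E[Y\,\mathrm{diag}(\sigma_1,\dots,\sigma_k)]$ is a contraction. If $H_{ij}=0$, then $Y_{ij}$ is independent of $\sigma_j$, so $\overline Y_{ij}=0$. Therefore
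$$\mathbb E\langle C,Y\rangle=\langle H\circ ab^{\mathsf T},\overline Y\rangle=a^{\mathsf T}\overline Yb\le1.$$
Thus $V\le1$. □

**Corollary 7.1** *For all $m$ and $k$, both bounds of Theorem 6.3 are attained, up to absolute constants, by stagings that satisfy the respective hypotheses.*

**Proof:** In both cases, $H$ is zero outside a square block of order $d\le\mu$, and the entries outside the support of $H$ form one-entry stages. By (6), $\gamma_2(H)\ge\|H\|_*/d$.

For (i), let $d$ be the largest power of two not exceeding $\mu$. Let the block be the average of a Hadamard matrix and the all-ones matrix, so that $\|H\|_*\ge(d^{3/2}-d)/2$. Decide the one-entry stages first. Theorem 7.1 gives $\mathcal P(\mathcal E)\ge\max\{1,(\sqrt d-1)/2\}$.

For (ii), let the block be the lower triangular all-ones matrix of order $\mu$, placed in the last $\mu$ rows. Order the stages as in $\mathrm{vec}(Y)$. The singular values of the block are well known to be $\big(2\sin\frac{(2j-1)\pi}{4\mu+2}\big)^{-1}$ for $j=1,\dots,\mu$ (see [18]). Theorem 7.1 gives
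$$\mathcal P(\mathcal E)\ge\frac2\pi\sum_{j=1}^\mu\frac1{2j-1}\ge\frac1\pi\ln(2\mu+1).\qquad\square$$

These examples have $\rho=1$. The next construction uses the hypercube to show that the two factors in (5) can be needed at the same time.

**Theorem 7.2** *Let $H$ be a nonzero $d\times d$ 0–1 matrix, and let $n\ge1$ satisfy $2^n\ge d$. There is a staging with $k=d2^n$, $\gamma_2(H)\le\Gamma\le2\gamma_2(H)$ and $2^n\le\rho\le4^n$, such that*
$$\mathcal P(\mathcal E)\ge\gamma_2(H)\sqrt{n/3}\ge\tfrac17\,\Gamma\sqrt{\ln(11\rho)}.$$

**Proof:** For $i=1,\dots,n$, let $P_i$ be the permutation matrix on $\{0,1\}^n$ that flips coordinate $i$. The matrices $H\otimes P_i$ have disjoint supports. Take these supports as the last $n$ stages, and decide all other entries first, one at a time. Clearly $2^n\le\rho\le k\le4^n$.

Up to the order of its columns, $[S_1\cdots S_T]$ consists of $H\otimes[P_1\cdots P_n]$ and of columns with at most one nonzero entry. It contains $H$ as a submatrix. By tensoring factorizations and using the triangle inequality, its $\gamma_2$ norm is at most $\gamma_2(H)+1\le2\gamma_2(H)$. The same holds for the second matrix in (4).

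Choose $a,b$ as before, and let
$$C:=(H\circ ab^{\mathsf T})\otimes\sum_{i=1}^n\sigma_iP_i.$$
The eigenvalues of the second factor are the $2^n$ sums $\pm1\pm\dots\pm1$. Hölder's inequality with the second and fourth moments gives $\mathbb E|\sum_i\sigma_i|\ge\sqrt{n/3}$. Hence $W\ge\gamma_2(H)\,2^n\sqrt{n/3}$.

Let $Y(\sigma)$ be a feasible policy. The matrix $\overline Y:=\frac12(Y(\sigma)-Y(-\sigma))$ is a contraction with the same expected reward. It vanishes on the early stages, because their entries do not depend on $\sigma$.

Define the vector $\chi$ by $\chi(x):=\prod_i\sigma_i^{x_i}$ for $x\in\{0,1\}^n$. If $x$ and $x'$ differ exactly in coordinate $i$, then $\chi(x)\chi(x')=\sigma_i$. So $C$ agrees with $(a\otimes\chi)(b\otimes\chi)^{\mathsf T}$ on the last $n$ stages, and
$$\langle C,\overline Y\rangle=(a\otimes\chi)^{\mathsf T}\,\overline Y\,(b\otimes\chi)\le2^n.$$
Thus $V\le2^n$, which proves the first inequality. The second follows from $\Gamma\le2\gamma_2(H)$ and $\ln(11\rho)\le4n$. □

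With $H=(1)$, each stage has at most one entry in every row and column. All stagings with this property have $\Gamma=1$, so their worst-case price has order $\sqrt{\ln(2k)}$ when $k$ is a power of two. Table 7.1 collects the results.

**Table 7.1:** Worst-case price of nonanticipativity for Problem (1)–(3) with independent rewards, where $\mu=\min\{m,k\}$.

| Entries decided at each stage | Worst-case price |
|---|---|
| One entry | $\Theta(1)$ |
| At most one in each row and column ($k$ a power of two) | $\Theta(\sqrt{\ln(2k)})$ |
| At most $m$ consecutive entries of $\mathrm{vec}(Y)$ | $\Theta(\ln(2\mu))$ |
| At most $m$ arbitrary entries | $\Theta(\sqrt\mu)$ |

## 8 Concluding remarks and future research

For Problem (1)–(3) with independent rewards and stages of bounded size, the zero multiplier already minimizes the Lagrangian dual function to within a constant factor. That factor does not depend on the matrix order, the horizon or the number of scenarios. The upper bounds also hold for a symmetric variable with $-I\preceq Y\preceq I$, provided that the stages and rewards are symmetric, because any policy can then be replaced by $(Y+Y^{\mathsf T})/2$.

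Independence is needed for a dimension-free bound. In the Hadamard example of Corollary 7.1 with $m=k$, split every stage into single entries. The rewards become dependent, the proof of Theorem 7.1 still gives $V\le1$, and $W$ has order $\sqrt k$.

It is also not enough to fix only the diagonal of $X$. Let $X\succeq0$ be indexed by $0,\dots,k$ and have unit diagonal. Decide the block $X'$ on $1,\dots,k$ first, and then each $X_{0j}$, with reward $\sigma_jX_{0j}$. Here $W=k$, whereas $V\le\mathbb E(\sigma^{\mathsf T}X'\sigma)^{1/2}\le\sqrt k$.

Two questions remain open. We have not optimized the constants, and the best constant for single entries is unknown. In addition, the bound (5) ignores the order of the stages, and we have proved its tightness only for particular stagings. It would be interesting to find an order-dependent refinement that determines $\mathcal P(\mathcal E)$ up to a constant for every staging.

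## References

1. Gafour, A., Alzalg, B.: A barrier Lagrangian dual method for multi-stage stochastic convex semidefinite optimization. Preprint, Optimization Online (2022)
2. Zhao, G.: A Lagrangian dual method with self-concordant barriers for multi-stage stochastic convex programming. Math. Program. **102**, 1–24 (2005)
3. Madansky, A.: Inequalities for stochastic linear programming problems. Manage. Sci. **6**, 197–204 (1960)
4. Krengel, U., Sucheston, L.: Semiamarts and finite values. Bull. Amer. Math. Soc. **83**, 745–747 (1977)
5. Kleinberg, R., Weinberg, S.M.: Matroid prophet inequalities. In: Proc. STOC (2012)
6. Gravin, N., Wang, H.: Prophet inequality for bipartite matching: merits of being simple and non adaptive. In: Proc. EC (2019)
7. Feldman, M., Svensson, O., Zenklusen, R.: Online contention resolution schemes. In: Proc. SODA (2016)
8. Lee, E., Singla, S.: Optimal online contention resolution schemes via ex-ante prophet inequalities. In: Proc. ESA (2018)
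9. Eghbali, R., Saunderson, J., Fazel, M.: Competitive online algorithms for resource allocation over the positive semidefinite cone. arXiv:1802.01312 (2018)
10. Nemirovski, A.: Sums of random symmetric matrices and quadratic optimization under orthogonality constraints. Math. Program. **109**, 283–317 (2007)
11. So, A.M.-C.: Moment inequalities for sums of random matrices and their applications in optimization. Math. Program. **130**, 125–151 (2011)
12. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
13. Lust-Piquard, F., Pisier, G.: Non commutative Khintchine and Paley inequalities. Ark. Mat. **29**, 241–260 (1991)
14. Haagerup, U., Musat, M.: On the best constants in noncommutative Khintchine-type inequalities. J. Funct. Anal. **250**, 588–624 (2007)
15. Kyng, R., Luh, K., Song, Z.: Four deviations suffice for rank 1 matrices. Adv. Math. **375**, 107366 (2020)
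16. Kathuria, T.: A walk from free probability to matrix discrepancy III: higher rank Kadison–Singer and spectrally thin trees. arXiv:2609.21279 (2026)
17. Lee, T., Shraibman, A., Špalek, R.: A direct product theorem for discrepancy. In: Proc. CCC (2008)
18. Matoušek, J., Nikolov, A., Talwar, K.: Factorization norms and hereditary discrepancy. Int. Math. Res. Not. **2020**, 751–780 (2020)
19. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704–1721 (2012)
20. Allen-Zhu, Z., Liao, Z., Orecchia, L.: Spectral sparsification and regret minimization beyond matrix multiplicative updates. In: Proc. STOC (2015)
21. Lee, Y.T., Sun, H.: Constructing linear-sized spectral sparsification in almost-linear time. In: Proc. FOCS (2015)
22. Cohen, M.B., Musco, C., Pachocki, J.: Online row sampling. arXiv:1604.05448 (2016)
23. Araki, H.: On an inequality of Lieb and Thirring. Lett. Math. Phys. **19**, 167–170 (1990)
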